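# Long-run selection of Simple Standing among second-order norms under private assessment with rare errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect reciprocity sustains cooperation through reputations. When assessment is private and noisy, Simple Standing (SS) is known to be evolutionarily stable among the sixteen second-order norms for a range of parameters. However, the norm that regards everyone as bad is stable too. This study determines which outcome is selected in the long run. We consider a well-mixed population of size $N$ in which everyone observes every interaction, norms spread by pairwise comparison at a fixed selection strength, and mutations are rare. We let $N\to\infty$ and let the total error rate $\varepsilon$ tend to zero more slowly than exponentially in $N$, with a fixed positive share of assessment errors. For every fixed benefit-to-cost ratio $b/c>1$, the long-run cooperation rate tends to one if and only if $N\varepsilon\to\infty$. The population is then away from SS for an exponentially small fraction of the time, and we obtain the exact exponent. If unconditional cooperators and defectors are added, SS is selected below an explicit threshold of $b/c$ (about $2.54$ without action errors), and defection is selected above it. If SS competes only with these two strategies, defection is selected for every $b/c$. The difference arises because the population reaches SS by way of Scoring.

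## Introduction

People often help strangers who will never be able to return the favor. Indirect reciprocity explains this by reputations: a helper is regarded as good and is later helped by third parties [1]. If everybody shares the same opinions, several social norms are known to keep such cooperation stable [2]. If opinions are private, errors create disagreements, and an act of punishment can itself be taken for an offense.

Fujimoto and Ohtsuki [3], building on their description of the reputation structure [4], showed that cooperation can survive this difficulty. Among the sixteen second-order norms, Simple Standing (SS) is an evolutionarily stable strategy (ESS) in a range of parameters, and it is almost fully cooperative when errors are rare. Later studies extended the invasion analysis to the leading eight norms [5] and related stability to the correlation between opinions [6].

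These results concern rare mutants. They do not say where a finite population spends its time, because the norm ALLB, which regards everyone as bad, is also an ESS. This second question has been studied by simulation, and the answers have been mostly negative. Hilbe et al. [7] found that SS fails against unconditional cooperators and defectors. Murase and Hilbe [8] let all third-order norms compete and found that cooperation evolves poorly unless the population is divided into groups. Ref. [3] attributes its disagreement with [7] to the difference between invasion and fixation, and draws no general conclusion. On the positive side, Yamamoto et al. [9] saw cooperation emerge among the sixteen norms under a genetic algorithm with locus-wise mutation. They also found that it no longer emerged when Scoring was removed.

Here we prove that, for rare errors and rare mutations, the stability result of [3] can be strengthened to long-run selection among the sixteen norms. We also determine how far this strengthening goes. It holds precisely when the population is large compared with the inverse error rate. When unconditional action rules are admitted, it holds below a sharp threshold of $b/c$. To our knowledge, long-run selection of cooperation has not previously been proved in this model.

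We first describe the model and give a payoff formula that is exact in a finite population. We then state which norm is selected and under what conditions. All proofs are in the Supplementary Material.

## Model

We use the reputation dynamics of [3, 4]. Each of $N$ individuals regards each individual as good (G) or bad (B). In every round, a donor and a recipient are drawn independently and uniformly; as in [4], they may coincide. The donor intends to cooperate (C) if it regards the recipient as good, and to defect (D) otherwise. The action is reversed with probability $e_1\ge0$. Cooperation costs the donor $c>0$ and gives the recipient $b>c$. Everyone, including the donor, then reassesses the donor according to their own norm. Each assessment is reversed independently with probability $e_2>0$. We write
$$
\kappa=1-2e_1,\qquad \lambda=1-2e_2,\qquad \varepsilon=e_1+e_2,\qquad \tau=e_2/\varepsilon .
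$$

A second-order norm is a string of four letters. They are its verdicts on C toward a good recipient, C toward a bad one, D toward a good one, and D toward a bad one. The norms are numbered $S_{01},\dots,S_{16}$ lexicographically, with G first.

Suppose that a user of norm $A$ regards the recipient as good with probability $p$. After action $a$, it regards the donor as good with a probability that we denote by $f_A^a(p)$. The first two letters of $A$ determine the C-map $f_A^{\rm C}$, and the last two the D-map $f_A^{\rm D}$:
$$
\mathrm{GG}:\ 1-e_2,\qquad \mathrm{GB}:\ e_2+\lambda p,\qquad \mathrm{BG}:\ 1-e_2-\lambda p,\qquad \mathrm{BB}:\ e_2 .
$$
We also consider ALLC and ALLD, which always intend to cooperate and to defect, respectively. They are represented by the constant maps $1$ and $0$, so they make action errors but no assessment errors.

Exchanging C with D and G with B turns a strategy $A$ into its *mirror image* $A^*$. The following pairs will be important.

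| $A$ | $A^*$ |
|---|---|
| ALLC | ALLD |
| ALLG ($S_{01}$, GGGG) | ALLB ($S_{16}$, BBBB) |
| $S_{02}$ (GGGB) | SH (Shunning, $S_{08}$, GBBB) |
| SS (Simple Standing, $S_{03}$, GGBG) | $S_{12}$ (BGBB) |
| SC (Scoring, $S_{04}$, GGBB) | SC |

We call $\mathcal L=\{\mathrm{ALLC},\mathrm{ALLG},S_{02}\}$ the *lenient* strategies and $\mathcal D=\{\mathrm{ALLD},\mathrm{ALLB},\mathrm{SH}\}$ the *defecting* strategies.

The payoff $u_A$ is $b$ times the probability that an $A$-user is helped as a recipient, minus $c$ times the probability that it helps as a donor. Both are evaluated at the stationary state of the opinions. Strategies spread by pairwise comparison: a $W$-user imitates an $M$-user with probability $1/(1+\exp[-\beta(u_M-u_W)])$, where $\beta>0$. Let $g(x)=u_M-u_W$ when the share of $M$ is $x$. A single mutant $M$ takes over a population of $W$ with probability [10]
$$
\rho(W\to M)=\Bigg[\sum_{k=0}^{N-1}\exp\Big(-\beta\sum_{i=1}^{k}g(i/N)\Big)\Bigg]^{-1}. \tag{1}
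$$

Mutants are drawn uniformly from a strategy set $\mathcal S$. In the limit of rare mutation, the population is a Markov chain on $\mathcal S$ with transition probabilities $\rho(W\to M)/(|\mathcal S|-1)$ [11]. Let $\pi$ be its stationary distribution. The *long-run cooperation rate* $\Gamma$ is the $\pi$-average of the cooperation rates of the monomorphic populations. We study four strategy sets:

- $\mathcal S_{16}$ consists of the sixteen norms, as in [3].
- $\mathcal S_{18}=\mathcal S_{16}\cup\{\mathrm{ALLC},\mathrm{ALLD}\}$. This covers every deterministic action rule based on the opinion about the recipient, because helping only the bad becomes helping only the good after the labels are renamed.
- $\mathcal S_{14}=\mathcal S_{16}\setminus\{\mathrm{SC},S_{12}\}$.
- $\mathcal S_{3}=\{\mathrm{SS},\mathrm{ALLC},\mathrm{ALLD}\}$, the set of competitors used in [7].

Throughout, $b$, $c$, $\beta$ and $\tau\in(0,1]$ are fixed. Limits are taken along any sequence with
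$$
N\to\infty,\qquad \varepsilon\to0,\qquad \ln(1/\varepsilon)=o(N). \tag{2}
$$
The last condition is automatic when $N\varepsilon\to\infty$. The results are expressed in terms of
$$
\theta=\beta N\varepsilon,\qquad \Lambda=\ln\frac{b}{b-c}.
$$

## Analysis of reputation structure

Equation (1) requires the payoffs for every number of mutants from $1$ to $N-1$. The analysis in [3] assumes that mutants are rare but numerous, so we need a description without this assumption.

Let $\omega\in\{0,1\}^N$ list the opinions about one individual, with $1$ for good. One step of the *opinion chain* is defined as follows. A donor $i$ is drawn uniformly, and its action $a$ is C with probability $e_1+\kappa\omega_i$. Each individual $l$, whose strategy is $A(l)$, then independently replaces $\omega_l$ by a bit with mean $f^a_{A(l)}(\omega_l)$. Because $e_2>0$, this chain has a unique stationary law. Below, $\mathrm E$ and $\mathrm P$ refer to the stationary chain.

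Let $x_A$ be the share of strategy $A$, and let $p_A$ be the average of $\omega_l$ over its users. Define
$$
\Delta_A(p)=f_A^{\rm C}(p)-f_A^{\rm D}(p),\qquad \Delta=\sum_A x_A\Delta_A(p_A).
$$
Thus $\Delta$ is the expected share of good opinions that a donor gains by cooperating.

**Proposition 1.** *For every $N$ and every mixture of two strategies $W$ and $M$,*
$$
u_M-u_W=\kappa\,\mathrm E\big[(p_M-p_W)(b\kappa\Delta-c)\big]. \tag{3}
$$
*Replacing both strategies by their mirror images, at the same shares, reverses the sign of this difference.*

The long-run outcome is decided by pairs of strategies that behave differently only after an error.

**Proposition 2.** *Let $x$ be the share of the first-named strategy in a mixture of two. In the limit (2),*
$$
u_A-u_{\rm SS}=-\varepsilon c+o(\varepsilon)\qquad(A=\mathrm{ALLG},\,S_{02}), \tag{4}
$$
$$
u_{\rm ALLC}-u_{\rm SS}=-\varepsilon\,[c-\tau(b-c)(1-x)]+o(\varepsilon), \tag{5}
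$$
$$
u_{\rm SC}-u_{\rm SS}=-\varepsilon\,\frac{b-c}{1-x}+o(\varepsilon), \tag{6}
$$
$$
u_{\rm SC}-u_A=-\varepsilon\,\frac{bx-c}{1-x}+o(\varepsilon)\qquad(A\in\mathcal L). \tag{7}
$$
*The error terms are uniform over all $x$ in (4) and (5), and over $x\le x_0$ in (6) and (7), for any fixed $x_0<1$.*

## Selected norms

Our main result is that, among the sixteen norms, the population spends almost all of its time at SS.

**Theorem 1.** *Let $\mathcal S=\mathcal S_{16}$ and fix any $b>c$. In the limit (2) with $\theta\to\infty$,*
$$
\frac1\theta\ln(1-\pi_{\rm SS})\longrightarrow-(b-c)\Lambda . \tag{8}
$$
*In particular, $\pi_{\rm SS}\to1$ and $\Gamma\to1$.*

Since the sequence is arbitrary, (8) holds to any prescribed accuracy once $\varepsilon$ is small enough and $\theta$ is large enough. Hence, at any fixed and sufficiently small error rate, $1-\pi_{\rm SS}$ decays exponentially in $N$. The exponent is the difference between two barriers, which we now explain informally.

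**Leaving Simple Standing:** The easiest exit is through ALLG or $S_{02}$. These norms help the fraction $\varepsilon$ of individuals who have just defected by mistake, and they gain no reputation by doing so. By (4), they lose $\varepsilon c$ at every frequency. Their fixation is therefore suppressed by the factor $\exp(-\theta c)$.

**Leaving defection:** SS is a poor invader of a defecting population, because it often regards defectors as good and helps them. Scoring helps only the few who have cooperated, so it loses little. By the mirror image of (7), its advantage at share $x$ is $\varepsilon(bx-c)/(1-x)$, which is negative only for $x<c/b$. Its fixation is suppressed by $\exp(-\theta V)$, where
$$
V=\int_0^{c/b}\frac{c-bx}{1-x}\,dx=c-(b-c)\Lambda\in(0,c). \tag{9}
$$

**Replacement of Scoring:** SS beats SC at every frequency, because SC refuses to help those who have punished justly and is blamed for this refusal. The population thus reaches SS over the barrier $V$ and leaves it over the higher barrier $c$.

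## Conditions for selection

The next three results mark the limits of Theorem 1. The first is a matching lower bound on the population size.

**Theorem 2.** *Let $\mathcal S$ be any of the four strategy sets. In the limit (2) with $\theta$ bounded, $\limsup\Gamma<1$. Consequently, for $\mathcal S_{16}$ in the limit (2), $\Gamma\to1$ if and only if $N\varepsilon\to\infty$.*

The second concerns the action rule. ALLG sometimes defects because of an assessment error, and it is then punished. ALLC avoids this loss, which lowers the barrier around SS.

**Theorem 3.** *Let $\mathcal S=\mathcal S_{18}$ and $r_\tau=1/(1-\exp(-\tau/2))$. In the limit (2) with $\theta\to\infty$:*

1. *If $1<b/c<r_\tau$, then $\theta^{-1}\ln(1-\pi_{\rm SS})\to-(b-c)(\Lambda-\tau/2)<0$, and $\Gamma\to1$.*
2. *If $b/c>r_\tau$, then $\Gamma\to0$.*

The threshold is $2.54\ldots$ for $e_1=0$ and $4.52\ldots$ for $e_1=e_2$. For $e_1=0$, Eq. (5) at $x\to0$ recovers the known condition $b/c<2$ for resisting ALLC [5, 6]. Thus, for $2<b/c<r_1$, SS is selected although it is not an ESS. In this range ALLC can invade, but it rarely takes over.

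The third result shows that a stepping stone is needed.

**Theorem 4.** *Let $\mathcal S=\mathcal S_3$ or $\mathcal S_{14}$, and fix any $b>c$. In the limit (2) with $\theta\to\infty$, $\Gamma\to0$.*

## Discussion

This study asked whether the cooperative ESS found in [3] is also the long-run outcome of evolution. For rare errors and rare mutations among the sixteen norms, it is, provided that $N\varepsilon$ is large.

The use of fixation probabilities therefore does not by itself lead to the negative conclusion of [7]. The informational assumptions of that study differ from ours, but our model shows two separate ways in which such a conclusion can arise. First, if SS meets only ALLC and ALLD, defection is selected in large populations (Theorem 4). Second, the selection that protects SS is only of order $\varepsilon$, so drift overcomes it unless $N\gg1/\varepsilon$ (Theorem 2). For instance, $N=50$, $\varepsilon=0.02$ and $\beta=1$ give only $\theta=1$.

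Several ingredients have precedents. Yamamoto et al. [9] observed that the norms GG∗∗ populate cooperative states, that the norms ∗∗BB populate defecting states, and that Scoring belongs to both families. The role of Scoring also resembles that of Tit-for-Tat in direct reciprocity [12]. Our expansion by the length of a run of defections is a finite-population version of the classes in [3, 4]. Estimating fixation probabilities by integrals and comparing barriers along indirect paths are standard methods [13, 14]. The contribution here is to compute the barriers, with estimates that remain valid for a single mutant, and to rule out every other route.

Our results are asymptotic, and they leave the boundary $b/c=r_\tau$ open. The rare-mutation limit is taken first, which requires very rare mutations whenever two strategies can coexist for a long time. We have not treated partial observation, stochastic norms, or third-order norms. In particular, it remains open whether the conclusions of [8] for third-order norms change when $N\varepsilon$ is large.

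---

# Supplementary Material

All estimates hold sufficiently far along the sequence (2), uniformly over the stated range of shares. We write $y_A=1-p_A$ and $\mathcal F=\mathcal L\cup\{\mathrm{SS},\mathrm{SC}\}$. The members of $\mathcal F$ are exactly the strategies whose C-map is the constant $1-e_2$ or $1$. For them,
$$
\Delta_{\rm ALLC}=\Delta_{\rm ALLG}=0,\qquad \Delta_{S_{02}}(p)=\lambda(1-p),\qquad \Delta_{\rm SS}(p)=\lambda p,\qquad \Delta_{\rm SC}=\lambda .
$$

## S1. Calculation of payoffs in a finite population

**Proof of Proposition 1.** In the original model, let $\mu_i$ be the stationary law of the opinions about individual $i$, and let $\mu=N^{-1}\sum_i\mu_i$. Let $K_i$ be the transition kernel of the opinion chain given that the donor is $i$.

The opinions about $i$ are overwritten when $i$ is the donor. Independently of that event, the opinions about the recipient have law $\mu$. Stationarity gives $\mu_i=(1-1/N)\mu_i+\mu K_i/N$, so $\mu_i=\mu K_i$. Averaging over $i$ shows that $\mu$ is the stationary law of the opinion chain.

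Individual $i$ helps with probability $e_1+\kappa\mathrm E[\omega_i]$. Since $\mu_i=\mu K_i$, it is helped with probability
$$
e_1+\kappa\,\mathrm E\Big[\sum_Ax_Af_A^{\rm D}(p_A)+(e_1+\kappa\omega_i)\Delta\Big].
$$
Its payoff is therefore $\kappa\mathrm E[\omega_i(b\kappa\Delta-c)]$ plus a term that does not depend on $i$. This proves (3).

The mirror image satisfies $f_{A^*}^{\rm C}(1-p)=1-f_A^{\rm D}(p)$ and $f_{A^*}^{\rm D}(1-p)=1-f_A^{\rm C}(p)$. Hence $1-\omega$, with the actions exchanged, is the opinion chain of the mirrored population. This transformation preserves $\Delta$ and reverses the sign of $p_M-p_W$. ∎

We also need a variant of (3). Let $a$ be the last action, and let a superscript $-$ denote the value one step earlier. Given $\omega^-$ and $a$, the variables $p_W$ and $p_M$ are independent. Their means are $m_A=f_A^a(p_A^-)$, and their variances are at most $e_2/(Nx_A)$. Each $\Delta_A$ is affine with slope at most $2$ in absolute value. The conditional covariance of $p_M-p_W$ and $\Delta$ is thus at most $4e_2/N$ in absolute value, and
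$$
u_M-u_W=\kappa\,\mathrm E\Big[(m_M-m_W)\Big(b\kappa\sum_Ax_A\Delta_A(m_A)-c\Big)\Big]+O(\varepsilon/N). \tag{S1}
$$

## S2. Runs of defection

Let $J$ be the number of defections since the last cooperation in the opinion chain, and let $q_j=\mathrm P(J=j)$. By stationarity, $q_{j+1}/q_j$ is the probability that the next action is D given $J=j$.

Condition on $J=j$ and on the identities of these $j$ donors. Call an individual *fresh* if it is not among them. The opinion of a fresh user of $A\in\mathcal F$ was reset at the last cooperation, independently of the past, and it has influenced no action since. Such opinions are therefore conditionally independent. Each is bad with a probability $\nu_A(j)$ obtained by applying the C-map once and the D-map $j$ times:
$$
\nu_{\rm ALLC}(j)=0,\quad \nu_{\rm ALLG}(j)=e_2,\quad \nu_{S_{02}}(j)=\frac{1-\lambda^{j+1}}2,\quad \nu_{\rm SS}(j)=\frac{1+(-\lambda)^{j+1}}2 .
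$$
For Scoring, $\nu_{\rm SC}(0)=e_2$ and $\nu_{\rm SC}(j)=1-e_2$ for $j\ge1$.

**Lemma S1.** *Fix $h>0$, and suppose that a share of at least $h$ uses strategies in $\mathcal L\cup\{\mathrm{SS}\}$. There are $K$ and $\alpha<1$, depending only on $h$, such that for all $L\ge0$,*
$$
\mathrm P(J>L)\le q_1\,(K\alpha^L+o(1)).
$$

*Proof.* For even $j$, these strategies have $\nu_A(j)\le1/2$. If also $j\le hN/2$, the next donor is a fresh user of one of them with probability at least $h/2$. The run then ends with probability at least $h/4$. Hence $q_j=O(q_1\alpha^j)$ for $1\le j\le hN/2$, where $\alpha=\sqrt{1-h/4}$.

After any step, each user of these strategies holds a good opinion with conditional probability at least $e_2$. So a run of any length ends with probability at least $he_2$. The total mass of $j>hN/2$ is thus $O(q_1\alpha^{hN/2}/e_2)$, which is $o(q_1)$ by (2). ∎

If all strategies belong to $\mathcal F$, then $q_1\le\varepsilon$. Lemma S1 and mirror symmetry therefore determine the cooperation rates of the following monomorphic populations:
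$$
1-O(\varepsilon)\ \text{ for }\mathcal L\cup\{\mathrm{SS}\},\qquad O(\varepsilon)\ \text{ for }\mathcal D\cup\{S_{12}\}. \tag{S2}
$$

**Proof of Proposition 2.** Put $\ell_A=\mathrm E[y_A(b\kappa\Delta-c)]$, so that $u_M-u_W=\kappa(\ell_W-\ell_M)$. Because the maps are affine, $y_A(b\kappa\Delta-c)$ is the average of
$$
(1-\omega_i)\big(b\kappa\Delta_{A(l)}(\omega_l)-c\big)
$$
over all $A$-users $i$ and all individuals $l$.

Fix $j$. After a cooperation, the next donor defects with probability at most $\varepsilon$, whoever it is. Hence the probability that $J=j$ and that $i$ or $l$ is not fresh is at most $2j\varepsilon/N$. The terms with $l=i$ contribute $O(\varepsilon/N)$, because $\nu_A(0)\le e_2$ and $q_j\le\varepsilon$ for $j\ge1$. The independence of fresh opinions now gives
$$
\mathrm E[y_A(b\kappa\Delta-c);\,J=j]=q_j\,\nu_A(j)\,(b\kappa\Delta^{(j)}-c)+O((j+1)\varepsilon/N),
$$
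where $\Delta^{(j)}=\sum_Ax_A\Delta_A(1-\nu_A(j))$. The next donor is fresh with probability at least $1-j/N$, so
$$
q_{j+1}=q_j\Big(e_1+\kappa\sum_Ax_A\nu_A(j)+O(j/N)\Big).
$$

By Lemma S1, $q_0=1-O(\varepsilon)$, and the event $J>L$ contributes $O(\varepsilon\alpha^L)+o(\varepsilon)$ to $\ell_A$. We may therefore evaluate $\ell_A/\varepsilon$ term by term and then let $L\to\infty$. For fixed $j\ge1$, $\nu_A(j)$ tends to $0$ for $A\in\mathcal L$, to $1$ for SC, and to $\mathbf 1[j\text{ odd}]$ for SS. For fixed $j\ge0$,
$$
\Delta^{(j)}=x_{\rm SC}+x_{\rm SS}\mathbf 1[j\text{ even}]+o(1).
$$
In the three cases below, equalities hold up to $o(\varepsilon)$.

**1. A lenient strategy $A$ (share $x$) with SS:** Here $q_1=\varepsilon-x(e_2-\nu_A(0))$, and $q_j=0$ for $j\ge3$. The two strategies agree at $j=2$. The terms $j=0,1$ give
$$
\ell_{\rm SS}-\ell_A=(e_2-\nu_A(0))\,(b(1-x)-c)-c\,q_1 .
$$
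Setting $\nu_A(0)=e_2$ gives (4), and setting $\nu_A(0)=0$ gives (5).

**2. SC (share $x$) with SS:** Here $q_{2n-1}=q_{2n}=\varepsilon x^{n-1}$ for $n\ge1$. The two strategies differ only at even $j\ge2$, where $\Delta^{(j)}\to1$. Hence $\ell_{\rm SC}-\ell_{\rm SS}=(b-c)\sum_{n\ge1}\varepsilon x^{n-1}$, which gives (6).

**3. SC (share $x$) with a lenient strategy $A$:** Here $q_1=\varepsilon-(1-x)(e_2-\nu_A(0))$ and $q_j=q_1x^{j-1}$. Also $\Delta^{(j)}=x+o(1)$ for each $j$. Hence
$$
\ell_{\rm SC}-\ell_A=(bx-c)\Big(e_2-\nu_A(0)+\frac{q_1}{1-x}\Big)=\varepsilon\,\frac{bx-c}{1-x},
$$
which gives (7). ∎

## S3. Estimates for the other pairs

**Lemma S2.** *There is $x_0>0$ with the following property. Let $W\in\mathcal L\cup\{\mathrm{SS}\}$ and $M\notin\mathcal F$. Uniformly over mutant shares $0<x\le x_0$, the ratio $(u_M-u_W)/\varepsilon$ tends to $-\infty$ if $W=\mathrm{SS}$, and to $+\infty$ if $W\in\mathcal L$.*

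*Proof.* Let $x\le1/2$ and $z=\mathrm E[y_M;\,J=0]$. Then $q_1\le\varepsilon+xz$, so Lemma S1 gives $\mathrm P(J\ge1)=O(\varepsilon+xz)$.

Given $J=0$, the variable $y_W$ has mean at most $e_2$ and is independent of $y_M$. Moreover, $\Delta=\sigma+O(x+\varepsilon+y_W)$, where $\sigma=1$ for $W=\mathrm{SS}$ and $\sigma=0$ for $W\in\mathcal L$. Equation (3) becomes
$$
u_M-u_W=-\kappa(b\sigma-c)z+O(\varepsilon+xz).
$$
Choose $x_0$ so small that the $O(xz)$ term is at most $\min(c,b-c)\,z/2$. It remains to prove that $z/\varepsilon\to\infty$ uniformly.

Fix $L\ge1$ and one mutant $i$. Let $\mathcal E$ be the event that the last $L$ actions were C and that $i$ performed none of them. Then $\mathrm P(\mathcal E)\ge1-L\,\mathrm P(J\ge1)-L/N$. Conditional on $\mathcal E$ and on the state before these steps, the last $L$ assessment errors of $i$ retain their original law.

If the C-map of $M$ is not constant, the opinion of $i$ is then a fixed bit plus the parity of these errors. It is bad with probability at least $(1-\lambda^L)/2$. If the C-map is constant, it equals $e_2$ or $0$, and the same bound holds. Therefore
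$$
z\ge\mathrm P(\mathcal E)\,\frac{1-\lambda^L}{2}.
$$
Suppose that $z=O(\varepsilon)$ along a subsequence, for some choice of shares. Then $\mathrm P(\mathcal E)\to1$, so $\liminf z/\varepsilon\ge\tau L$. Since $L$ is arbitrary, this is a contradiction. ∎

Proposition 2 does not cover populations consisting almost entirely of SC, where runs of defection are long. The next lemma does. Put $x_1=(b+c)/(2b)$, which lies between $1/2$ and $1$.

**Lemma S3.** *Let $x$ be the share of SC. If $A\in\mathcal L$ and $x\ge x_1$, then $u_A-u_{\rm SC}\ge-O(\varepsilon/N)$. Moreover, there is $\eta>0$ such that, for all $x$,*
$$
u_{\rm SS}-u_{\rm SC}\ge\frac{\eta\,\varepsilon}{\varepsilon+1-x}. \tag{S3}
$$

*Proof.* For $x\le x_1$, (S3) follows from (6). Let $x\ge x_1$ and $A\in\mathcal L\cup\{\mathrm{SS}\}$. After either action we have $m_A\ge m_{\rm SC}$. Also $\Delta_A\ge0$ and $b\kappa\lambda x-c\ge(b-c)/3$. By (S1),
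$$
u_A-u_{\rm SC}\ge\frac{\kappa(b-c)}3\,\mathrm E[m_A-m_{\rm SC}]-O(\varepsilon/N).
$$
This proves the first claim.

For SS, we have $\mathrm E[m_{\rm SS}-m_{\rm SC}]=\lambda T$, where $T=\mathrm E[y_{\rm SS}^-;\,a=\mathrm D]$. Let $d=\mathrm P(a=\mathrm D)$. Given the current state, the next action is D with probability at least $\kappa xy_{\rm SC}$. Stationarity and conditional independence give
$$
T\ge\kappa x\,\mathrm E[y_{\rm SC}\,y_{\rm SS};\,a=\mathrm D]=\kappa x(1-e_2)\big((1-e_2)d-\lambda T\big).
$$
Since $x\ge1/2$, it follows that $T\ge(1/3-o(1))d\ge d/4$.

A cooperation is followed by a defection with probability at least $e_2$. A defection is followed by a cooperation with probability at most $1-x+\varepsilon$. The two kinds of switch are equally frequent, so $(1-d)e_2\le d(1-x+\varepsilon)$. Thus
$$
d\ge\frac{\tau\varepsilon}{2(\varepsilon+1-x)}.
$$
The right-hand side is at least $\tau\varepsilon/4$, so it absorbs the error $O(\varepsilon/N)$. This proves (S3). ∎

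Nine norms lie neither in $\mathcal F$ nor in its mirror image. We denote their set by $\mathcal R$.

**Lemma S4.** *If $W\in\mathcal R$, then $u_{\rm ALLB}-u_W\ge-O(\varepsilon/N)$ at all shares.*

*Proof.* We have $m_W\ge e_2$, and (S1) reads
$$
u_{\rm ALLB}-u_W=\kappa\,\mathrm E\big[(m_W-e_2)(c-b\kappa x_W\Delta_W(m_W))\big]+O(\varepsilon/N).
$$
For $S_{05},S_{09},S_{13},S_{14},S_{15}$, either the D-map is $1-e_2$ or the C-map is $e_2$. Hence $\Delta_W\le0$, and the integrand is nonnegative.

For $S_{06},S_{07},S_{10},S_{11}$, the integrand is nonnegative if $x_W\le c/b$, because $|\Delta_W|\le1$. Suppose that $x_W>c/b$, and put $s=2p_W-1$. Both maps multiply $s$ by $\pm\lambda$, so stationarity gives
$$
\mathrm E[s^2]=\lambda^2\mathrm E[s^2]+\frac{4e_2(1-e_2)}{Nx_W}.
$$
Since $1-\lambda^2=4e_2(1-e_2)$, we obtain $\mathrm E[s^2]=1/(Nx_W)\to0$. As $|\Delta_W(p_W)|\le|s|$, Eq. (3) yields $u_{\rm ALLB}-u_W=c/2+o(1)>0$. ∎

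## S4. Calculation of fixation probabilities

We treat two regimes together. When $\theta\to\infty$, we write $X\lesssim Y$ for $X\le\exp(o(\theta))Y$. When $\theta$ is bounded, it means $X=O(Y)$. We write $X\approx Y$ if $X\lesssim Y$ and $Y\lesssim X$.

**Lemma S5.** *Let $\varphi$ be a fixed function, continuous on $[0,t]$ in (i) and on $[0,1]$ in (ii).*

*(i) If $t\in(0,1]$ is fixed and $g(x)\le\varepsilon(\varphi(x)+o(1))$ for $x\le t$, then $N\rho\lesssim\exp(\theta\int_0^t\varphi)$.*

*(ii) If $g(x)\ge\varepsilon(\varphi(x)-o(1))$ for all $x$, then $N\rho\gtrsim\exp(\theta\min_{0\le t\le1}\int_0^t\varphi)$.*

*Proof.* Uniformly in $k$, we have $\beta\varepsilon\sum_{i\le k}\varphi(i/N)=\theta(\int_0^{k/N}\varphi+o(1))$. For (ii), use this to bound each of the $N$ terms in (1) from above.

For (i), keep only the terms with $t-\delta\le k/N<t$. There are at least $\delta N-1$ of them, and each is at least $\exp[-\theta(\int_0^t\varphi+O(\delta)+o(1))]$. If $\theta$ is bounded, fix $\delta=t/2$. If $\theta\to\infty$, take $\delta$ arbitrarily small. ∎

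For $\mathcal S_{16}$ and $\mathcal S_{14}$, put $A_0=\mathrm{ALLG}$ and $U=U'=c$. For $\mathcal S_{18}$ and $\mathcal S_3$, put $A_0=\mathrm{ALLC}$ and
$$
U=c-\frac{\tau(b-c)}2,\qquad U'=\max_{0\le t\le1}\Big(ct-\frac{\tau(b-c)t^2}2\Big).
$$
Let $U_+=\max(U,0)$. In all cases, $U\le U'\le c$ and $U'>0$. From now on, we consider only strategies in $\mathcal S$.

**Exits from SS:** For every mutant $M$,
$$
N\rho(\mathrm{SS}\to M)\lesssim\exp(-\theta U_+)\approx N\rho(\mathrm{SS}\to A_0). \tag{S4}
$$
Indeed, for ALLG and $S_{02}$, Eq. (4) and Lemma S5 give $N\rho\approx\exp(-\theta c)$.

For ALLC, take $\varphi(x)=-c+\tau(b-c)(1-x)$ from (5). Its integral over $[0,t]$ is concave in $t$, so the minimum is $\min(0,-U)=-U_+$. Part (ii) gives the lower bound. Part (i) gives the upper bound, with $t=1$ if $U>0$ and with arbitrarily small $t$ otherwise.

For all other mutants, $N\rho\lesssim\exp(-\theta K)$ for every fixed $K$. For SC this follows from (6), because $\int_0^t dx/(1-x)$ diverges as $t\to1$. For $M\notin\mathcal F$ it follows from Lemma S2.

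**Exits from defection:** For $W\in\mathcal D$, $M\notin\mathcal D\cup\{\mathrm{SC},S_{12}\}$ and every fixed $K$,
$$
\begin{aligned}
N\rho(W\to\mathrm{SC})&\approx\exp(-\theta V),\\
N\rho(W\to S_{12})&\lesssim\exp(-\theta U'),\\
N\rho(W\to M)&\lesssim\exp(-\theta K).
\end{aligned} \tag{S5}
$$
For SC, the mirror image of (7) gives $g(x)=\varepsilon(bx-c)/(1-x)+o(\varepsilon)$ for $x\le x_1$. The mirror image of Lemma S3 gives $g(x)\ge-o(\varepsilon)$ for $x\ge x_1$. Apply part (i) with $t=c/b$, and part (ii) with $\varphi(x)=\min\{0,(bx-c)/(1-x)\}$, extended by $\varphi(1)=0$.

For $S_{12}$, the mirror images of (4) and (5) apply. They give $g(x)/\varepsilon=-c+o(1)$ against ALLB and SH, and $g(x)/\varepsilon=-c+\tau(b-c)x+o(1)$ against ALLD. Part (i) yields the second line. The third line follows from the mirror image of Lemma S2.

**Transitions without a barrier:** Equation (1) gives $N\rho\gtrsim1$ for each of
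$$
W\to\mathrm{ALLB}\ \ (W\in\mathcal R),\qquad S_{02}\to\mathrm{SS},\qquad \mathrm{SC}\to\mathrm{SS},\qquad S_{12}\to\mathrm{SC}. \tag{S6}
$$
Here we use, in this order, Lemma S4, Eq. (4), Eq. (S3), and the mirror image of (S3).

**Fast transitions:** For $\mathrm{ALLG}\to\mathrm{ALLB}$ and $\mathrm{ALLC}\to\mathrm{ALLD}$, Eq. (3) gives $g\ge\kappa\lambda c$. Hence $\rho\ge1-\exp(-\beta\kappa\lambda c)$, which is bounded away from zero.

If $\theta\to\infty$, then $\rho(\mathrm{SC}\to\mathrm{SS})$ is also bounded away from zero. By (S3), $\beta g(i/N)\ge\eta\theta/(N\varepsilon+i)$, so
$$
\frac1{\rho(\mathrm{SC}\to\mathrm{SS})}\le\sum_{k\ge0}\Big(1+\frac{k}{N\varepsilon+1}\Big)^{-\eta\theta}\le1+\frac{N\varepsilon+1}{\eta\theta-1}=O(1). \tag{S7}
$$

## S5. Calculation of long-run frequencies

Call $N\pi_W\rho(W\to M)$ the *flow* from $W$ to $M$. By stationarity, the flow into any set of strategies equals the flow out of it. The flow out of a single strategy $W$ is at most $17N\pi_W$.

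Let $F$ be the flow out of SS, let $G$ be the flow out of $\mathcal D$, and let $\pi_{\mathcal D}$ be the total weight of $\mathcal D$. By (S4) and (S5),
$$
F\approx\pi_{\rm SS}\exp(-\theta U_+),\qquad G\lesssim\pi_{\mathcal D}\exp(-\theta H). \tag{S8}
$$
Here $H=\min(V,U')$ for $\mathcal S_{16}$ and $\mathcal S_{18}$. For $\mathcal S_{14}$ and $\mathcal S_3$, $H$ may be any fixed number.

By (S4), $F$ is $\lesssim$ the flow from SS into $A_0$, which is at most $17N\pi_{A_0}$. The transition from $A_0$ to $A_0^*\in\mathcal D$ is fast, so $N\pi_{A_0}\lesssim G$. Therefore
$$
F\lesssim G. \tag{S9}
$$

Every strategy outside $\mathcal D\cup\{\mathrm{SS},S_{12}\}$ has a transition with $N\rho\gtrsim1$ into $\mathcal D$ or into SS. This follows from (S6) and the fast transitions from ALLG and ALLC. Together with (S9), it gives
$$
\pi_W\lesssim G\qquad\big(W\notin\mathcal D\cup\{\mathrm{SS},S_{12}\}\big). \tag{S10}
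$$

Finally, suppose that $\theta\to\infty$ and that $\mathcal S$ is $\mathcal S_{16}$ or $\mathcal S_{18}$. By (S7), $N\pi_{\rm SC}\lesssim F$, so the total flow into SC is $\lesssim F$. Applying (S5) and (S6) to the parts of this flow that come from $\mathcal D$ and from $S_{12}$, we obtain
$$
\pi_{\mathcal D}\exp(-\theta V)\lesssim F,\qquad \pi_{S_{12}}\lesssim F. \tag{S11}
$$

**Proof of Theorem 1 and of Theorem 3(1).** By (9), $U-V$ equals $(b-c)\Lambda$ for $\mathcal S_{16}$ and $(b-c)(\Lambda-\tau/2)$ for $\mathcal S_{18}$. The condition $b/c<r_\tau$ is equivalent to $\Lambda>\tau/2$. In both cases, therefore, $U'\ge U>V>0$ and $H=V$. Equations (S8), (S11) and (S9) give
$$
G\lesssim\pi_{\mathcal D}\exp(-\theta V)\lesssim F\lesssim G .
$$
It follows that $\pi_{\mathcal D}\approx\pi_{\rm SS}\exp[-\theta(U-V)]$. By (S10) and (S11), every strategy outside $\mathcal D\cup\{\mathrm{SS}\}$ has weight $\lesssim\exp(-\theta U)$. Hence $\pi_{\rm SS}\to1$ and $1-\pi_{\rm SS}\approx\exp[-\theta(U-V)]$. By (S2), $\Gamma\to1$. ∎

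**Proof of Theorem 2.** When $\theta$ is bounded, (S8)–(S10) show that $\pi_W=O(\pi_{\mathcal D})$ for every $W\ne S_{12}$. The total weight of $\mathcal D\cup\{S_{12}\}$ is therefore bounded away from zero. By (S2), $\limsup\Gamma<1$.

If $N\varepsilon$ does not tend to infinity, then $\theta$ is bounded along a subsequence, so $\Gamma\not\to1$. For $\mathcal S_{16}$, the converse is Theorem 1. ∎

**Proof of Theorem 3(2) and of Theorem 4.** We first check that $H>U_+$. For $\mathcal S_{14}$ and $\mathcal S_3$, we simply choose such an $H$.

For $\mathcal S_{18}$ with $b/c>r_\tau$, we have $\Lambda<\tau/2$, so $V>U$. Since $c/b<\Lambda$, we also have $\tau b>2c$, and hence $\tau(b-c)>c$. The maximum defining $U'$ is then attained only at $t=c/(\tau(b-c))<1$, so $U'>U$. Both $V$ and $U'$ are positive, and therefore $H>U_+$.

Now (S8) and (S9) give $\pi_{\rm SS}\lesssim\exp[-\theta(H-U_+)]\to0$. By (S10), and by (S11) and (S9) when $S_{12}$ is present, every other strategy outside $\mathcal D$ has weight $\lesssim\exp(-\theta H)\to0$. Hence $\pi_{\mathcal D}\to1$, and (S2) gives $\Gamma\to0$. ∎
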